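# Nested Detached Errors: Distributed Convex Training at the Communication Cost of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Random linear compressors work with ring-allreduce, but in the worst case they slow training by as much as they shorten messages. We show that for smooth convex objectives the cost of communication is governed by the effective dimension of the Hessian. We propose nested detached errors (NDE), a method that compresses accumulated gradients on several time scales and averages the results. Let $\kappa=LR^2/\epsilon$, and suppose that the $i$-th Hessian eigenvalue is everywhere at most $Li^{-\alpha}$, with $1<\alpha<2$. Then NDE reaches error $\epsilon$ by sending $O(\kappa^{1/\alpha})$ numbers per worker over the whole run, in any dimension. Its rounds and gradient evaluations match those of uncompressed accelerated SGD up to logarithmic factors. The eigenvectors may be unknown and may vary from point to point, and the workers' data may be arbitrarily different. We also prove that every protocol needs $\Omega(\kappa^{1/\alpha})$ bits, and that NDE attains this bound up to one logarithmic factor. Training therefore takes about as much communication as describing a solution once.

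## 1. Introduction

In data-parallel training, $K$ workers exchange a vector of the model dimension $d$ in every round. Sparsification and quantization shorten these messages (Alistarh et al., 2017; Stich et al., 2018). Linear compressors drawn from a shared seed are especially convenient, because compressed messages can be added inside ring-allreduce (Vogels et al., 2019).

The worst-case theory of such compressors is discouraging. Sending a fraction $\delta$ of the coordinates can multiply the number of rounds by $1/\delta$, so that nothing is saved (He et al., 2023; Tyurin, 2025). Experiments look different. Xu and Huang (2022) train networks almost without loss at compression ratios up to 1024, using random block sparsification and detached error feedback (DEF). They also observe that the shared model of their variant DEF-A becomes an iterate average under the map $\Delta\mapsto\delta\Delta$. That map shortens no message, so the observation leaves open what real compression costs.

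In this work we ask how little the workers can communicate while keeping the speed of uncompressed training, and whether random linear compressors reach that limit. We study convex $L$-smooth objectives with a minimizer of norm at most $R$. For a target error $\epsilon$, write
$$\mu=\epsilon/R^2,\qquad \kappa=L/\mu .$$
Our contributions are the following.

- We show that real sparsification acts as iterate averaging, up to a noise whose cost depends on the diagonal of the Hessian (Proposition 3.1).
- Building on this, we propose NDE. If the Hessian has trace at most $\tau$, NDE sends $O(\tau/\mu)$ numbers in total and matches accelerated SGD in rounds and gradients up to constants. With more levels of nesting it exploits the whole spectrum (Theorem 4.4).
- We prove that, for every spectrum, the effective dimension is a lower bound on the bits used by any protocol. A similar bound holds for identically distributed data (Theorem 4.9).
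- Consequently, for bounded trace in high dimension and for power-law spectra with $1<\alpha<2$, no compressor, including Top-$\mathcal K$, improves on random linear compression by more than a logarithmic factor.

**Table 1.** Costs when the $i$-th eigenvalue is at most $Li^{-\alpha}$, $1<\alpha<2$, and $d$ is large. Logarithmic factors are omitted.

| Method | Rounds | Numbers per worker |
|---|---|---|
| Accelerated minibatch SGD | $\sqrt\kappa$ | $d\sqrt\kappa$ |
| Acceleration with a generic sparsifier | $\sqrt\kappa/\delta$ | $d\sqrt\kappa$ |
| Sketched gradient descent | $\kappa$ | $\kappa$ |
| **NDE** | $\sqrt\kappa$ | $\kappa^{1/\alpha}$ |
| **Lower bound, all protocols** | | $\kappa^{1/\alpha}$ bits |

## 2. Related Works

Worker $k$ has stochastic gradients of a function $F_k:\mathbb R^d\to\mathbb R$, and the goal is to minimize
$$F(x)=\frac1K\sum_{k=1}^K F_k(x).$$
When the gradients come from fresh samples, $F(x)-\min F$ is the excess risk. With gradient variance $\sigma^2$, accelerated minibatch SGD (Lan, 2012) needs $O(\sqrt\kappa)$ rounds and $O(T_\star)$ gradients per worker, where
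$$T_\star=\sqrt\kappa+\frac{\sigma^2R^2}{K\epsilon^2}.$$
This is our benchmark for speed.

**Error Feedback.** Error feedback stores the unsent part of each update (Stich et al., 2018; Karimireddy et al., 2019). DEF also moves the query point by a multiple of this error. Murata and Suzuki (2019) and He et al. (2023) combine compression with acceleration. These analyses measure compression error in Euclidean norm, and their communication costs grow with $d$.

**Curvature-Aware Compression.** The closest work is CORE (Yue et al., 2023a), which uses shared Gaussian sketches. With exact gradients and strong convexity $\mu$, it sends $\tilde O(\tau/\mu)$ numbers in $\tilde O(L/\mu)$ rounds. Its accelerated bound, $\tilde O(\sum_i\sqrt{\ell_i/\mu})$ for eigenvalues $\ell_i$, is stated for quadratic objectives. The related accelerated zeroth-order results of Yue et al. (2023b) go beyond quadratics by assuming a Lipschitz Hessian, and they retain a term proportional to $d$.

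Safaryan et al. (2021) use known smoothness matrices. Accelerated coordinate descent depends on the Hessian diagonal in a known basis (Fercoq and Richtárik, 2015; Allen-Zhu et al., 2016). For a flat diagonal it sends about $\sqrt{d\tau/\mu}$ numbers. Acharya et al. (2019) obtain communication sublinear in $d$ for linear models, with workers acting one after another. To our knowledge, no earlier method attains the effective dimension for general smooth convex objectives.

**Acceleration and Averaging.** One level of NDE uses the weights of the accelerated proximal point method (Güler, 1992; Monteiro and Svaiter, 2013; Lin et al., 2015). It also uses the decreasing coefficient of dual averaging (Nesterov, 2009) and averaged query points (Cutkosky, 2019). Nested accelerated solvers are familiar from linear systems (Spielman and Teng, 2014). Our new ingredients are a notion of approximate proximal step that tolerates arbitrarily large Euclidean error, and a way to charge compression noise to a Moreau envelope.

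**Lower Bounds.** Our lower bounds use the counting method of Tsitsiklis and Luo (1987) and a reduction to Gaussian mean estimation, as in Zhang et al. (2013) and Kim (2026).

## 3. Nested Detached Errors

### 3.1. Motivation

Partition the coordinates into blocks. Consider DEF-A with one worker and detach coefficient one. It maintains the SGD path $y_t$ and a shared model
$$x_{t+1}=x_t+\mathcal C_t(y_{t+1}-x_t),\qquad x_0=y_0 .$$
Let $\mathcal C_t$ keep each block independently with probability $\delta$.

**Proposition 3.1.** (Sparsification as Averaging, Appendix D) *Let $F$ be $C^2$, not necessarily convex, and let every diagonal block of its Hessian have norm at most $\nu$. Put $P_0=(1-\delta)^T$, $P_t=\delta(1-\delta)^{T-t}$ for $1\le t\le T$, and $\bar y=\sum_tP_ty_t$. Then*
$$\big|\mathbb E[F(x_T)\mid y_0,\dots,y_T]-F(\bar y)\big|\le\frac\nu2\sum_{t=0}^TP_t\|y_t-\bar y\|^2 .$$

Thus a compressed model can be far from an iterate average and still have almost the same loss. Accelerated methods evaluate gradients only at averages. This suggests leaving the accumulated gradient on the workers and building the averages from compressed copies of it.

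The resulting noise costs the trace of the Hessian. That is still wasteful, because noise in a direction of high curvature is easy to remove by further optimization. If an inner solver removes it above curvature $s$, an eigenvalue $\ell$ costs only about $\min(\ell,s)$. The inner solver has compression noise of its own, so we apply the idea recursively.

### 3.2. Algorithm

**Compressors.** For an integer budget $b<d$, we use one of two unbiased linear maps $\mathcal Q$.

- The *sketch* is $\mathcal Qv=\frac1b\sum_{i=1}^b\langle w_i,v\rangle w_i$, with independent $w_i\sim N(0,I)$.
- The *sparsifier* keeps each block independently with probability $b/d$ and multiplies it by $d/b$.

For $b=d$ we set $\mathcal Q=I$. Each use draws fresh shared randomness. By linearity, applying $\mathcal Q$ to an average of private vectors takes one allreduce of $b$ numbers (in expectation, for the sparsifier).

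**Effective Dimension.** For $s>0$, let $\Pi_s(x)=\nabla^2F(x)(\nabla^2F(x)+sI)^{-1}$. Define
$$\mathcal N(s)=\sup_x\operatorname{tr}\Pi_s(x)\quad\text{(sketch)},\qquad \mathcal N(s)=d\,\sup_x\max_{\text{blocks }S}\|\Pi_s(x)_{SS}\|\quad\text{(sparsifier)}.$$
The first quantity is the usual effective dimension (Caponnetto and De Vito, 2007), maximized over $x$. The second also accounts for alignment with the coordinates. Both are nonincreasing, and $\mathcal N(s/C)\le C\mathcal N(s)$ for $C\ge1$.

**Parameters.** Choose a depth $J\ge1$, integer loop lengths $n_1,\dots,n_J\ge4$, and a batch size $m$. Put $M_0=1$, $M_j=n_1\cdots n_j$ and $M=M_J$. Set
$$h_0=\frac1{8L},\qquad h_j=\frac{n_j^2}{16}h_{j-1}.$$
Level $j$ uses a compressor $\mathcal Q_j$ with budget
$$b_0=\min\{d,\lceil27\mathcal N(1/h_0)\rceil\},\qquad b_j=\min\{d,\lceil6n_j\mathcal N(1/h_{j-1})\rceil\}. \tag{1}$$
Any positive upper bound on $\mathcal N$ may be used in (1). Dropping the index $k$ from a private vector denotes its average over the workers.

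> **Algorithm 1. Nested Detached Errors (NDE).** Output the shared point returned by $\mathrm{Step}_J(0)$.
>
> $\mathrm{Step}_j(z)$ takes a shared point $z$. It returns a shared point $u$ and private vectors $g_k$.
>
> **If $j=0$:**
> 1. Worker $k$ lets $g_k$ be the mean of $m$ stochastic gradients at $z$.
> 2. Return $u=z+\mathcal Q_0(-4h_0g)$ and $g_k$.
>
> **If $j\ge1$:** set $n=n_j$, $h=h_{j-1}$, $x_0=z$ and $e_{k,0}=0$. For $t=1,\dots,n$:
> 1. Set $\theta_t=\frac2{t+1}$, $a_t=\frac{ht}2$ and $\lambda_t=1-\frac t{2n}$.
> 2. Set $z_t=(1-\theta_t)x_{t-1}+\theta_tz+\mathcal Q_j(-\theta_t\lambda_te_{t-1})$. *// average and detach*
> 3. Obtain $x_t$ and $g_{k,t}$ from $\mathrm{Step}_{j-1}(z_t)$.
> 4. Set $e_{k,t}=e_{k,t-1}+a_tg_{k,t}$. *// accumulate locally*
>
> Return $u=x_n$ and $g_k=e_{k,n}/\sum_{t=1}^na_t$.

**Relation to DEF.** As in DEF, the query point is detached by a multiple of a locally stored error. NDE detaches by a compressed copy of the *average* error, so all workers query the same point. It does not subtract what it sends. Instead, it passes the whole error to the level above, without communication. Each worker stores $O(J)$ vectors.

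## 4. Theoretical Analysis

All proofs are in the appendices. We assume $\kappa\ge1$ throughout.

**Assumption 4.1.** (Convex and Smooth) $F$ is $C^2$, satisfies $0\preceq\nabla^2F\preceq LI$, and has a minimizer $x^*$ with $\|x^*\|\le R$.

**Assumption 4.2.** (Bounded Variance) Given the query points, stochastic gradients are independent. Those of worker $k$ are unbiased for $\nabla F_k$ and have variance at most $\sigma^2$.

We assume nothing about the convexity, gradient size or similarity of the individual functions $F_k$.

### 4.1. Convergence Rate

**Theorem 4.3.** (Convergence Rate of NDE, Appendix A) *Let Assumptions 4.1 and 4.2 hold. With either compressor, the output of NDE satisfies*
$$\mathbb EF(u)-F(x^*)\le\frac{2\cdot16^JLR^2}{M^2}+\frac{M\sigma^2}{2LKm}. \tag{2}$$
*NDE uses $T=Mm$ gradients per worker and at most $3M$ rounds. The total length of its allreduce operations, in expectation for the sparsifier, is*
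$$B=Mb_0+\sum_{j=1}^J\frac M{M_{j-1}}\,b_j. \tag{3}$$

### 4.2. Communication Cost

**Theorem 4.4.** (Communication Cost of NDE, Appendix B) *Let Assumptions 4.1 and 4.2 hold. In each case below, the parameters can be chosen so that the right side of (2) is at most $\epsilon$.*

*(1) If $\mathcal N(s)\le\tau/s$ for all $s$, where $L\le\tau\le dL$, then $M=O(\sqrt\kappa)$, $T=O(T_\star)$ and*
$$B=O\Big(\min\Big\{\frac\tau\mu,\sqrt{\frac{d\tau}\mu}\Big\}\Big).$$

*(2) If $\mathcal N(s)\le D(L/s)^{1/\alpha}$ for $s\le8L$, where $D\ge1$ and $1<\alpha<2$, then $M=\tilde O(\sqrt\kappa)$, $T=\tilde O(T_\star)$ and*
$$B=O(D\kappa^{1/\alpha}).$$
*Here $\tilde O$ hides powers of $\log(4\kappa)$. The constants and the powers depend only on $\alpha$.*

*(3) In general, with $\Lambda=\exp(O(\sqrt{\log(4\kappa)}))$, we have $M\le\Lambda\sqrt\kappa$, $T\le\Lambda T_\star$ and*
$$B\le\Lambda\max_{\mu\le s\le L}\sqrt{s/\mu}\,\big(1+\mathcal N(s)\big).$$

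**Remark 4.5.** Consider the sketch.

(1) Case (1) applies when the Hessian has trace at most $\tau$.

(2) Case (2) applies when its $i$-th eigenvalue is at most $Li^{-\alpha}$, because then
$$\mathcal N(s)\le\int_0^\infty\frac{dy}{1+sy^\alpha/L}=O\big((L/s)^{1/\alpha}\big).$$

(3) For eigenvalue bounds $L=\ell_1\ge\ell_2\ge\cdots$, case (3) gives
$$B\le2\Lambda\sum_i\min\{\ell_i/\mu,\sqrt{\ell_i/\mu}\}.$$

**Remark 4.6.** For the sparsifier, case (1) applies with $\tau=d\nu$, where $\nu\le L$ bounds the diagonal blocks of the Hessian. Each coordinate is then sent $O(\min\{\nu/\mu,\sqrt{\nu/\mu}\})$ times in expectation, over $O(\sqrt{L/\mu})$ rounds. An average compression ratio of order $\sqrt{L/\nu}$ therefore costs only a constant factor in speed.

The sparsifier also attains case (2) when $\nabla^2F\preceq\Sigma$ for a fixed unknown matrix $\Sigma$ with power-law spectrum. For logistic regression, $\Sigma$ is a multiple of the second-moment matrix of the features. Apply one shared random rotation and use blocks of size one. We have $\Pi_s(x)\preceq\Sigma(\Sigma+sI)^{-1}$. Inequality (12) below and a union bound then give, with probability at least $0.9$,
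$$\mathcal N(s)=O\big(\operatorname{tr}[\Sigma(\Sigma+sI)^{-1}]+\log(dJ)\big)$$
at the $J$ scales that NDE uses.

**Remark 4.7.** Suppose that $F$ is $\mu_0$-strongly convex and $\sigma=0$. By Lemma A.3, each restart with $h_J\ge1/\mu_0$ halves the expected error. For the power law above with $\mu_0=\Omega(Ld^{-\alpha})$, each halving costs $O(d)$ numbers, although the condition number can be of order $d^\alpha$.

### 4.3. Optimality in Bits

Real numbers can be replaced by short integers, even when the workers' individual gradients are very large.

**Theorem 4.8.** (Bit Cost of NDE, Appendix B) *Take the sketch and any parameter choice from Theorem 4.4. A rounded version of NDE returns $u$ with $F(u)-F(x^*)\le16\epsilon$ with probability at least $3/4$. It uses only allreduce of integers modulo a fixed number, and each worker sends and receives $O(B\log(KB))$ bits.*

For the lower bounds, a *protocol* may use arbitrary computation, shared randomness, and different query points on different workers. Each worker evaluates at most $T$ stochastic gradients. Worker 1 produces the output, and everything it learns from the others is a string of at most $B'$ bits.

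**Theorem 4.9.** (Lower Bounds for All Protocols, Appendix C) *Let $K\ge2$, and let $L\ge\ell_1\ge\dots\ge\ell_d\ge0$ with $\ell_1\ge32\mu$. Consider the instances satisfying Assumptions 4.1 and 4.2 whose $i$-th Hessian eigenvalue is everywhere at most $\ell_i$. Suppose that a protocol reaches error $\epsilon$ with probability at least $3/4$ on each of them.*

*(1) For all $T$ and $\sigma$,*
$$B'\ge\frac1{256}\sum_{i=1}^d\frac{\ell_i}{\ell_i+\mu}-3.$$

*(2) Suppose that success is required only when $F_1=\dots=F_K$, and let $\sigma>0$. Put $T_1=\sigma^2R^2/(4096\epsilon^2)$. Then $KT\ge T_1$. Moreover, if $T\le T_1$, then*
$$B'\ge\tfrac18\,\#\{i:\ell_i\ge32\mu\}-2.$$

**Remark 4.10.** Let $\ell_i=Li^{-\alpha}$ with $1<\alpha<2$, and let $d\ge\kappa^{1/\alpha}$. For large $\kappa$, the optimal number of bits lies between
$$\Omega(\kappa^{1/\alpha})\quad\text{and}\quad O(\kappa^{1/\alpha}\log(K\kappa)).$$
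For $\alpha=2$, the bounds match up to a further factor $\kappa^{o(1)}$. For trace at most $\tau$ and $d\ge\tau/\mu$, take $\lfloor\tau/(32\mu)\rfloor$ eigenvalues equal to $32\mu$. This shows that $\tau/\mu$ is optimal up to a logarithm.

By part (2), these conclusions also hold for identically distributed data whenever $T\le T_1$, that is, whenever a single worker has too few samples to solve the problem alone.

## 5. Conclusion

We determined, up to a logarithm, the communication needed for smooth convex training when the Hessian has bounded trace in high dimension, or a power-law spectrum with $1<\alpha<2$. Random linear compression reaches this limit at essentially the speed of uncompressed accelerated SGD.

Several questions remain. Our bounds need not match for other spectra, including power laws with $\alpha>2$. We do not claim that $\sqrt\kappa$ rounds are necessary within these spectral classes. NDE requires bounds on $L$, $R$, $\sigma$ and $\mathcal N$, and it controls the loss of its output but not its norm. Constrained and non-convex problems are not covered, and we have not evaluated NDE experimentally.

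## A. Proof of Convergence of NDE (Theorem 4.3)

### A.1. Lemmas

**Lemma A.1.** *Let $\phi$ be convex and $C^2$. For the sketch, let $\tau_\phi=\sup_x\operatorname{tr}\nabla^2\phi(x)$. For the sparsifier, let $\tau_\phi=d\sup_x\max_S\|\nabla^2\phi(x)_{SS}\|$. Then for all $q$ and $v$,*
$$\mathbb E\,\phi(q+\mathcal Qv-v)\le\phi(q)+\frac{3\tau_\phi}{2b}\|v\|^2 .$$
*Suppose further that each sketch coefficient $\langle w_i,v\rangle$ is perturbed by $\zeta_i$. If the $\zeta_i$ are centered, bounded by $\Delta$, and independent of each other and of the $w_i$, the bound holds with $\|v\|^2+\Delta^2$ in place of $\|v\|^2$.*

*Proof.* For the sparsifier, the blocks of $\mathcal Qv-v$ are independent and centered. Block $S$ has second moment at most $(d/b)\|v_S\|^2$. Add the blocks to $q$ one at a time. In each Taylor expansion the linear term has mean zero, and the remainder has mean at most $\frac{\tau_\phi}{2d}\cdot\frac db\|v_S\|^2$. Summing over $S$ proves the claim.

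For the sketch, write $v=\|v\|\hat v$ with $\|\hat v\|=1$. Decompose $w_i=\gamma_i\hat v+w_i^\perp$ with $w_i^\perp\perp\hat v$, and put $c_i=\gamma_i\|v\|+\zeta_i$. Then
$$\mathcal Qv-v=\xi\hat v+G,\qquad \xi=\frac1b\sum_i(\gamma_ic_i-\|v\|),\qquad G=\frac1b\sum_ic_iw_i^\perp .$$
Given all $\gamma_i$ and $\zeta_i$, the vector $G$ has law $N(0,s^2P)$, where $P=I-\hat v\hat v^\top$ and $s^2=b^{-2}\sum_ic_i^2$. Gaussian integration by parts gives, for every $y$,
$$\mathbb E_G\,\phi(y+G)-\phi(y)=\frac{s^2}2\int_0^1\mathbb E_G\operatorname{tr}\big[P\nabla^2\phi(y+\sqrt r\,G)\big]\,dr\le\frac{s^2\tau_\phi}2 .$$
Convexity implies $\nabla^2\phi\preceq\tau_\phi I$. Since $\mathbb E\xi=0$, we also have $\mathbb E\phi(q+\xi\hat v)\le\phi(q)+\frac{\tau_\phi}2\mathbb E\xi^2$. Finally,
$$\mathbb Es^2\le\frac{\|v\|^2+\Delta^2}b,\qquad\mathbb E\xi^2\le\frac{2\|v\|^2+\Delta^2}b .$$
Adding the two contributions completes the proof. ∎

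Define the Moreau envelope
$$F^h(x)=\min_c\Big\{F(x+c)+\frac{\|c\|^2}{2h}\Big\}.$$

**Lemma A.2.** *With the budgets (1), for all $q$, $v$ and $j\ge1$,*
$$\mathbb E\,F(q+\mathcal Q_0v-v)\le F(q)+\frac L2\|v\|^2, \tag{4}$$
$$\mathbb E\,F^{h_{j-1}}(q+\mathcal Q_jv-v)\le F(q)+\frac{\|v\|^2}{4n_jh_{j-1}}. \tag{5}$$

*Proof.* Taking $c=0$ shows that $F^h\le F$. Both claims are therefore immediate when the budget equals $d$. Assume that it is smaller.

We have $\nabla^2F\preceq9L\,\Pi_{8L}$, so $\tau_F\le9L\,\mathcal N(1/h_0)$. Lemma A.1 gives (4).

The map $y\mapsto y+h\nabla F(y)$ is a $C^1$ bijection with invertible Jacobian $I+h\nabla^2F(y)$. Let $y(x)$ be its inverse. The minimum defining $F^h(x)$ is attained at $x+c=y(x)$, and $\nabla F^h(x)=\nabla F(y(x))$. Hence $F^h$ is convex and $C^2$, with
$$\nabla^2F^h(x)=h^{-1}\Pi_{1/h}(y(x)).$$
Thus $\tau_{F^h}\le\mathcal N(1/h)/h$. Lemma A.1 and $F^h\le F$ give (5). ∎

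The next lemma is the main invariant. An exact proximal step of size $h$ satisfies $F(u)\le F(q)+\langle g,z-q\rangle-h\|g\|^2$ for all $q$, where $g=(z-u)/h$. We keep this inequality but drop the relation between $g$ and $z-u$.

Let $V=\sigma^2/(Km)$. For a call of $\mathrm{Step}_j$, let $\Gamma$ be the sum of $\|g\|^2$ over all level-zero calls within it.

**Lemma A.3.** *For every $j$ and all $z,q\in\mathbb R^d$, the output of $\mathrm{Step}_j(z)$ satisfies*
$$\mathbb E\Big[F(u)-F(q)-\langle g,z-q\rangle+h_j\|g\|^2+\frac{h_0}{M_j^2}\Gamma\Big]\le4h_0M_jV. \tag{6}$$

*Proof.* All shared and averaged vectors have finite second moments, because $\nabla F$ is Lipschitz and each compressor is independent of its argument. We use induction on $j$.

*Level zero.* Apply (4) conditionally on $g$, with $v=-4h_0g$, and then use smoothness. Since $16Lh_0^2=2h_0$,
$$\mathbb EF(u)\le F(z)-4h_0\|\nabla F(z)\|^2+2h_0\mathbb E\|g\|^2\le F(z)-2h_0\mathbb E\|g\|^2+4h_0V .$$
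The second inequality uses $\mathbb E\|g\|^2\le\|\nabla F(z)\|^2+V$. Convexity gives $F(z)\le F(q)+\mathbb E\langle g,z-q\rangle$. As $\Gamma=\|g\|^2$, this proves (6) for $j=0$.

*Level $j\ge1$.* Write $n=n_j$ and $h=h_{j-1}$. Let $\Gamma_t$ be the value of $\Gamma$ for the $t$-th inner call, and put
$$\mathcal E_t=4h_0M_{j-1}V-\frac{h_0}{M_{j-1}^2}\Gamma_t .$$

We apply the induction hypothesis to a comparison point that moves with the compression noise. Define
$$v_t=-\theta_t\lambda_te_{t-1},\qquad \omega_t=\mathcal Q_jv_t-v_t,\qquad \bar q_t=(1-\theta_t)x_{t-1}+\theta_tq .$$
Let $c_t$ attain the minimum in $F^h(\bar q_t+\omega_t)$, and let $q_t=\bar q_t+\omega_t+c_t$. The noise cancels in the difference:
$$z_t-q_t=\theta_t(z-q-\lambda_te_{t-1})-c_t .$$
Both $z_t$ and $q_t$ are determined before the inner call, and that call uses fresh randomness. The induction hypothesis therefore gives
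$$\mathbb EF(x_t)\le\mathbb E\big[F(q_t)+\theta_t\langle g_t,z-q-\lambda_te_{t-1}\rangle-\langle g_t,c_t\rangle-h\|g_t\|^2+\mathcal E_t\big].$$
By Young's inequality and the choice of $c_t$,
$$F(q_t)-\langle g_t,c_t\rangle\le F(q_t)+\frac{\|c_t\|^2}{2h}+\frac h2\|g_t\|^2=F^h(\bar q_t+\omega_t)+\frac h2\|g_t\|^2 .$$
The vectors $\bar q_t$ and $v_t$ are determined before the compressor is drawn. Hence (5) and $\lambda_t\le1$ yield
$$\mathbb EF(x_t)\le\mathbb E\Big[F(\bar q_t)+\frac{\theta_t^2\|e_{t-1}\|^2}{4nh}+\theta_t\langle g_t,z-q-\lambda_te_{t-1}\rangle-\frac h2\|g_t\|^2+\mathcal E_t\Big]. \tag{7}$$

Let $A_t=\sum_{i\le t}a_i=ht(t+1)/4$. Then
$$A_t\theta_t=a_t,\qquad a_t^2\le hA_t,\qquad A_t\theta_t^2\le h .$$
Convexity gives $A_tF(\bar q_t)\le A_{t-1}F(x_{t-1})+a_tF(q)$. Also, since $e_t=e_{t-1}+a_tg_t$ and $\lambda_t\le1$,
$$-\lambda_ta_t\langle g_t,e_{t-1}\rangle-\frac{hA_t}2\|g_t\|^2\le\frac{\lambda_t}2\big(\|e_{t-1}\|^2-\|e_t\|^2\big).$$

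Define
$$\Psi_t=A_t\big(F(x_t)-F(q)\big)+\frac{\lambda_t}2\|e_t\|^2 .$$
Multiply (7) by $A_t$. The compression term becomes at most $\|e_{t-1}\|^2/(4n)$. The decrease of the detach coefficient pays for it, since $\frac{\lambda_t}2+\frac1{4n}=\frac{\lambda_{t-1}}2$. We obtain
$$\mathbb E\Psi_t\le\mathbb E\big[\Psi_{t-1}+a_t\langle g_t,z-q\rangle+A_t\mathcal E_t\big].$$
Sum over $t$, use $\Psi_0=0$ and $e_n=A_ng$, and divide by $A_n$. As $\lambda_n=1/2$,
$$\mathbb E\Big[F(u)-F(q)-\langle g,z-q\rangle+\frac{A_n}4\|g\|^2\Big]\le\sum_{t=1}^n\frac{A_t}{A_n}\mathbb E\,\mathcal E_t . \tag{8}$$
Finally, $A_n/4\ge h_j$, $n^{-2}\le A_t/A_n\le1$ and $\Gamma=\sum_t\Gamma_t$. This proves (6). ∎

### A.2. Main Proof

Apply (6) with $j=J$, $z=0$ and $q=x^*$. Since $\langle g,z-q\rangle-h_J\|g\|^2\le R^2/(4h_J)$,
$$\mathbb EF(u)-F(x^*)+\frac{h_0}{M^2}\mathbb E\Gamma\le\frac{R^2}{4h_J}+4h_0MV. \tag{9}$$
Substituting $h_J=M^2/(8L\cdot16^J)$ gives (2).

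The compressor $\mathcal Q_0$ is used $M$ times, and $\mathcal Q_j$ is used $M/M_{j-1}\le4^{1-j}M$ times. This gives (3) and the bound on the rounds. ∎

## B. Proof of Communication Cost (Theorems 4.4 and 4.8)

In each case we ensure that $M\ge2\cdot4^J\sqrt\kappa$, and we take $m=\max\{1,\lceil M\sigma^2/(LK\epsilon)\rceil\}$. Both terms in (2) are then at most $\epsilon/2$, and
$$T\le M+\frac{M^2}\kappa\cdot\frac{\sigma^2R^2}{K\epsilon^2}.$$
The claims about $T$ thus follow from those about $M$. Since $b_0\le2b_1$, it remains to bound $M$ and the sum in (3).

### B.1. Bounded Trace

If $\tau\le d\mu$, take $J=1$ and $n_1=\lceil8\sqrt\kappa\rceil$. Then $b_1\le1+n_1\tau/L$, so $B=O(\sqrt\kappa+\kappa\tau/L)=O(\tau/\mu)$.

Otherwise take $J=2$ and
$$n_1=\big\lceil4\sqrt{dL/\tau}\,\big\rceil,\qquad n_2=\big\lceil8\sqrt{\tau/(d\mu)}\,\big\rceil .$$
Then $32\sqrt\kappa\le M=O(\sqrt\kappa)$. We have $n_1b_1\le n_1+n_1^2\tau/L=O(d)$ and $b_2\le d$. Hence $B=O(n_2d)=O(\sqrt{d\tau/\mu})$.

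### B.2. Power Law

Since $\alpha<2$, we can fix $\beta>1$ such that $c=\frac12-\beta(1-\frac1\alpha)>0$. Put $p^*=\lceil\log_4(4\kappa)\rceil$, and define
$$p_0=0,\qquad p_i=\min\{p^*,\lfloor\beta p_{i-1}\rfloor+1\}.$$
Let $J$ be the first index with $p_J=p^*$. For $1\le i<J$ we have $p_i\ge\beta^{i-1}$, so $J\le2+\log_\beta p^*$.

Choose $n_{J+1-i}=4\cdot2^{p_i-p_{i-1}}$. Then $M=4^J2^{p^*}$ lies between $2\cdot4^J\sqrt\kappa$ and $4^{J+1}\sqrt\kappa$. In particular, $M=\tilde O(\sqrt\kappa)$.

At level $j=J+1-i$,
$$\frac M{M_{j-1}}=4^i2^{p_i},\qquad Lh_{j-1}=\frac{4^{p^*-p_i}}8\le2\kappa\,4^{-p_i}.$$
Using $p_i\le\beta p_{i-1}+1$, we obtain
$$\frac M{M_{j-1}}\,n_j\,\mathcal N(1/h_{j-1})\le8D\kappa^{1/\alpha}\,4^{\,i+(1-1/\alpha)p_i-p_{i-1}/2}\le8D\kappa^{1/\alpha}\,4^{\,i+1-cp_{i-1}}. \tag{10}$$
Because $p_{i-1}$ grows geometrically, the sum of (10) over $i$ is $O(D\kappa^{1/\alpha})$. Rounding the budgets upward adds $O(M)$, which is $O(\kappa^{1/\alpha})$ because $\alpha<2$.

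### B.3. General Spectrum

Take $J=\lceil\sqrt{\log(4\kappa)}\rceil$, and let every loop length be $n=\lceil4(4\kappa)^{1/(2J)}\rceil=e^{O(J)}$. Then
$$2\cdot4^J\sqrt\kappa\le M\le2\cdot5^J\sqrt\kappa,\qquad h_J\le e^{O(J)}/\mu .$$
Let $s_j=1/h_{j-1}$, which lies in $[e^{-O(J)}\mu,\,8L]$. Since $M/M_{j-1}=4^{J-j+1}\sqrt{h_Js_j}$, level $j$ costs at most
$$e^{O(J)}\sqrt{s_j/\mu}\,\big(1+\mathcal N(s_j)\big).$$
Moving $s_j$ to the nearest point of $[\mu,L]$ changes this expression by a factor $e^{O(J)}$. Summing over the $J$ levels completes the proof of Theorem 4.4. ∎

### B.4. Rounding

We combine subtractive dithering (Schuchman, 1964) with modular arithmetic, which Lu and De Sa (2020) use for a related purpose.

Each communicated number is an average $\psi=\frac1K\sum_k\psi_k$. It equals $\langle w_i,v\rangle$ for the vector $v$ being compressed, or a coordinate of $v$ when the budget is $d$.

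Let $\Delta^2=\epsilon/(LB)$. Draw fresh, shared, independent variables $U_k$, uniform on $[-\frac12,\frac12]$. Worker $k$ contributes the integer $Z_k$ nearest to $\psi_k/\Delta+U_k$. The workers decode
$$\frac\Delta K\sum_k(Z_k-U_k).$$
Each error $Z_k-U_k-\psi_k/\Delta$ is uniform on $[-\frac12,\frac12]$, whatever $\psi_k$ is. The decoding errors therefore satisfy the conditions of Lemma A.1.

*Exact integer sums.* A compression with budget $b$ now adds at most $Lb\Delta^2$ to the right side of (4) or (5). For $b<d$, this follows from Lemma A.1 and $1/(4n_jh_{j-1})\le L/2$. For $b=d$, it follows from the $L$-smoothness of $F$ and $F^h$.

These additions pass through (8) with weights at most one. Their total is at most $LB\Delta^2=\epsilon$. Thus (9) becomes
$$\mathbb EF(u)-F(x^*)+\frac{h_0}{M^2}\mathbb E\Gamma\le2\epsilon. \tag{11}$$
By Markov's inequality, the error exceeds $16\epsilon$ with probability at most $1/8$.

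*Modular sums.* Every returned vector $g$ is a convex combination of level-zero gradients. Hence $\|g\|\le\sqrt\Gamma$, where $\Gamma$ refers to the whole run. Both $4h_0$ and every $A_n$ are at most $h_0M^2$, so each compressed vector satisfies $\|v\|\le h_0M^2\sqrt\Gamma$. By (11) and $M\le B$,
$$\frac{\mathbb E\psi^2}{\Delta^2}\le\frac{\mathbb E\|v\|^2}{\Delta^2}\le\frac{2\epsilon h_0M^6}{\Delta^2}\le B^7 .$$
With probability at least $15/16$, all $B$ numbers therefore satisfy $|\psi|\le4B^4\Delta$. On this event $|\sum_kZ_k|\le5KB^4$ throughout the run. Summing modulo $10KB^4+1$ then reproduces the run exactly.

The total failure probability is at most $3/16$. Passing partial sums along the ring and returning the result costs each worker $O(1)$ residues per number. This proves Theorem 4.8. ∎

## C. Proof of Lower Bounds (Theorem 4.9)

We use three standard facts. Logarithms are natural.

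- If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $y$ is a unit vector, then $\Pr(\langle y,u\rangle\ge t)\le e^{-dt^2/2}$ for $t\ge0$.
- Let $\gamma_i$ be independent standard normal variables, let $w_i\ge0$, and put $Y=\sum_iw_i(\gamma_i^2-1)$. Laurent and Massart (2000) show that
$$\Pr\big(Y\le-2\|w\|_2\sqrt t\big)\le e^{-t},\qquad\Pr\big(Y\ge2\|w\|_2\sqrt t+2\|w\|_\infty t\big)\le e^{-t}. \tag{12}$$
- Let $v$ be uniform on a finite set, and suppose that every fixed guess succeeds with probability at most $p$. Then a guess based on $Y$ succeeds with probability at most $(I(v;Y)+\log2)/\log(1/p)$. This is Fano's inequality in the form of Duchi and Wainwright (2013).

### C.1. Arbitrary Data

Let $u_1,\dots,u_d$ be a uniformly random orthonormal basis, and set
$$F(x)=\frac{\ell_1}2\big(\langle x,u_1\rangle-R\big)^2+\sum_{i\ge2}\frac{\ell_i}2\langle x,u_i\rangle^2 .$$
Let $F_1=0$ and $F_k=\frac K{K-1}F$ for $k\ge2$, with exact gradients. Put $w_i=\min\{1,\ell_i/\mu\}$ and $W=\sum_{i\ge2}w_i\le d$. The claim is trivial if $W=0$, so assume $W>0$.

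Fix a point $x$. If $F(x)\le\epsilon$, then
$$\langle x,u_1\rangle\ge R/2\qquad\text{and}\qquad\sum_{i\ge2}w_i\langle x,u_i\rangle^2\le2R^2 .$$

If $\|x\|^2\le32dR^2/W$, the first event has probability at most $e^{-W/256}$.

Otherwise, represent $\langle x,u_i\rangle$ as $\|x\|\gamma_i/\|\gamma\|$ with $\gamma\sim N(0,I)$. The second event implies
$$\sum_{i\ge2}w_i\gamma_i^2\le\frac{W\|\gamma\|^2}{16d}.$$
Hence either $\|\gamma\|^2\ge8d$ or $\sum_{i\ge2}w_i\gamma_i^2\le W/2$. By (12), these events have probabilities at most $e^{-d}$ and $e^{-W/16}$.

Every fixed $x$ thus succeeds with probability at most $2e^{-W/256}$. Given the protocol's randomness, worker 1 has at most $2^{B'+1}$ possible outputs, and this list does not depend on the basis. Therefore
$$\tfrac34\le2^{B'+2}e^{-W/256}.$$
Part (1) follows because $W\ge\sum_i\ell_i/(\ell_i+\mu)-1$.

### C.2. Identically Distributed Data

Let $r=\#\{i:\ell_i\ge32\mu\}$. Draw $v$ uniformly from $\{\pm R/\sqrt r\}^r$, and give every worker the function
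$$F(x)=16\mu\sum_{i\le r}(x_i-v_i)^2 .$$
Add noise $N(0,\sigma^2I_r/r)$ to the first $r$ coordinates of each gradient. Whatever the query point, an answer is equivalent to one sample from $N(v,s^2I_r)$, where $s^2=\sigma^2/(1024\,r\mu^2)$.

If $T\le T_1$, the samples of worker 1 have mutual information with $v$ at most
$$\frac{TR^2}{2s^2}=\frac{512\,Tr\epsilon^2}{\sigma^2R^2}\le\frac r8 .$$
The received string adds at most $(B'+1)\log2$.

An $\epsilon$-optimal point satisfies $\sum_{i\le r}(x_i-v_i)^2\le R^2/16$, so it has at most $r/16$ wrong signs. By Hoeffding's inequality, a fixed guess achieves this with probability at most $e^{-r/3}$. Fano's inequality gives
$$\frac34\cdot\frac r3\le\frac r8+(B'+2)\log2,$$
and hence $B'\ge r/8-2$.

For the sample bound, use the same construction with $r=1$. Success identifies the sign of $v$. The two laws of all $KT$ samples must therefore have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$. This divergence equals $2048\,KT\epsilon^2/(\sigma^2R^2)$, so $KT\ge T_1$. ∎

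## D. Proof of Sparsification as Averaging (Proposition 3.1)

With one worker and detach coefficient one, gradients are evaluated at $y_t$. The path $(y_t)$ is therefore independent of the masks. Condition on this path.

Each block of $x_T$ is copied from $y_t$ at the last time that the block was selected, or from $y_0$ if it was never selected. These times are independent across blocks, and each equals $t$ with probability $P_t$. The blocks of $x_T-\bar y$ are thus independent and centered, and their second moments sum to $\sum_tP_t\|y_t-\bar y\|^2$.

Add these blocks to $\bar y$ one at a time. In each Taylor expansion the linear term has mean zero. The remainder is at most $\nu/2$ times the squared norm of the block in absolute value. Summing over the blocks proves the claim. ∎
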